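# Tolerance-Constrained Learning in Linear Time at Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The τ-FPL method of Zhang et al. (2018) ranks positive instances above the mean of the top τ fraction of the negatives. On $N$ instances in $\mathbb R^d$, it reaches accuracy $\epsilon$ in time $O(dN/\sqrt\epsilon)$. We show that the accuracy can be almost removed from the leading term. For every fixed $\eta>0$, every tolerance and every regularization parameter $R$, the problem can be solved with an expected

$$O\Big(d^{1+\eta}N\cdot\min\Big\{d,\ \log\log\frac{4(1+1/R)}{\epsilon}\Big\}\Big)+2^{d^{O(1)}}$$

arithmetic operations. This includes the exact solution, $\epsilon=0$. The main tool is an index for halfspace queries that is built in time almost linear in $d$ per instance. The index also lowers the leading term of Clarkson's bound for linear programming and hard-margin classification from $d^2N$ to $d^{1+\eta}N$. For use in high dimension, we compute the projection step of τ-FPL exactly in deterministic $O(N)$ time.

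## 1 Introduction

In screening and detection tasks, a classifier is often required to keep its false-positive rate below a given tolerance τ (Scott and Nowak, 2005). Zhang et al. (2018) approach this requirement through a convex ranking problem. Their main result is that this problem can be solved in time linear in the sample size $N$. The cost per instance, however, is $d/\sqrt\epsilon$, and each iteration uses a projection that is only approximated by bisection.

Algorithms for problems of this kind fall into three groups. *First-order methods* (Li et al., 2014; Carmon et al., 2024; Karmarkar et al., 2026) pay a power of $1/\epsilon$. *Interior-point methods* for tall dense problems (van den Brand et al., 2020; Liu et al., 2025) multiply the input size $dN$ by logarithmic factors in $N$ and $1/\epsilon$. *Multidimensional search* (Megiddo, 1984; Zemel, 1984; Megiddo and Tamir, 1993; Ogryczak and Tamir, 2003) is exact and linear in $N$, but its cost per instance is exponential in $d$. Clarkson (1995) reduces that cost to $O(d^2)$ when the optimum is determined by $O(d)$ constraints. The optimum of τ-FPL can depend on a constant fraction of the sample.

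In this paper, we reduce the cost per instance to $d^{1+\eta}$ times a *doubly* logarithmic function of the accuracy, and to $d^{2+\eta}$ for the exact minimizer (Theorem 4). We first sort the instances into groups so that, for any scoring function, most groups lie on a single piece of the loss. The optimizer then works with the moments of these groups. The difficulty is to find the group of an instance in much less than $d^2$ time.

The price is an additive term that is exponential in $\mathrm{poly}(d)$, though independent of $N$, τ, $R$ and $\epsilon$. Theorem 4 is therefore an asymptotic improvement for samples that are large relative to the dimension. The exact projection (Theorem 3) has no such restriction.

## 2 From Ranking to Sign Queries

Let $x_1^+,\dots,x_m^+$ and $x_1^-,\dots,x_n^-$ lie in the Euclidean unit ball of $\mathbb R^d$. Put $N=m+n$ and $k=\lfloor\tau n\rfloor+1\le n$. Let $T(w)$ be the mean of the $k$ largest scores $w^\top x_j^-$. The learning problem is to minimize

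$$F(w)=\frac1m\sum_{i=1}^m\big[1-w^\top x_i^++T(w)\big]_+^2+\frac R2\|w\|^2 ,\qquad R>0. \tag{1}$$

Its minimizer $w^*$ is unique, and $F^*=F(w^*)\le F(0)=1$. Define

$$\Phi(w,b,t)=\frac R2\|w\|^2+\frac1m\sum_i[1-w^\top x_i^++b]_+^2+4\Big[t-b+\frac1k\sum_j[w^\top x_j^--t]_+\Big]_+ .$$

**Proposition 1.** *We have $\min\Phi=F^*$. Moreover, $F(w)\le\Phi(w,b,t)$ whenever $\Phi(w,b,t)\le2$.*

*Proof.* We use the identity $T(w)=\min_t\{t+\frac1k\sum_j[w^\top x_j^--t]_+\}$, where the minimum is attained at the $k$-th largest score (Ogryczak and Tamir, 2003). This choice of $t$, with $b=T(w)$, gives $\Phi=F(w)$.

Suppose $\Phi\le2$. Let $P$ be the middle term of $\Phi$ and let $v=[T(w)-b]_+$. The last term is at least $4v$, so $P\le2$ and $v\le1/2$. The loss in (1) is then at most $(\sqrt P+v)^2\le P+4v$. ∎

Put $D=d+4$ and $z=(w,b,t,1,\xi)$. The last coordinate is reserved for a perturbation and is zero for now. Then $\Phi$ has the form

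$$\Phi(z)=z^\top Mz+\frac1m\sum_{i\in I}[a_i^\top z]_+^2+4\Big[c^\top z+\frac1k\sum_{i\in J}[a_i^\top z]_+\Big]_+ ,\qquad M\succeq0, \tag{2}$$

with one vector $a_i\in\mathbb R^D$ per instance. If $a_i^\top z$ is known to be negative, its term can be dropped. If it is known to be positive, its term can be absorbed into $M$ or $c$. The work therefore lies in determining signs.

### 2.1 Comparison to Earlier Techniques

**Point location.** The signs of many linear forms at a point can be inferred from few linear tests (Meiser, 1993; Kane et al., 2019; Hopkins et al., 2020). In general at least about $D$ tests are needed. Adaptive dense tests cost $D$ operations each, which gives $D^2$ per point. We keep the idea of inference from a random sample, but confine all dense computation to a few batches shared by many points.

**Partitions.** Our groups are formed by reweighting a test set, as in Welzl (1988) and Matoušek (1992). The new feature is the cost of assigning a point to its group.

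**Exact search.** We use Megiddo's (1984) recursion on the dimension. With the index, its exponentially many subproblems each involve only a small part of the data.

**Conventions.** We count operations on a real RAM with arithmetic, comparisons, square roots, and uniform random reals and indices. Logarithms are to base 2. Constants may depend on the fixed $\eta\in(0,1)$, and powers of $\log D$ are absorbed by decreasing $\eta$. The letter $E$ denotes any quantity bounded by $2^{D^{O(1)}}$.

We use the theorem of Lotti and Romani (1983) that the rectangular matrix multiplication exponent satisfies $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$. The exponent is symmetric in its arguments. Cut the rows into blocks of $D^\kappa$, for a suitable constant $\kappa$, and pad the last block. This gives the following.

**Fact 1.** *For $X\in\mathbb R^{p\times D}$ and $Y\in\mathbb R^{D\times8D}$, the products $XY$ and $X^\top X$ can be computed in time $O(pD^{1+\eta})+D^{O(1)}$.*

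## 3 Tolerance-Constrained Learning at High Accuracy

### 3.1 Locating an Instance in Few Batches

A *locator* is a randomized procedure that accesses an unknown $a\in\mathbb R^D$ in two ways.

- A *batch* computes at most $8D$ linear forms in $a$ and stores them in registers, replacing the previous contents.
- A *test* reveals the sign, in $\{-,0,+\}$, of a linear combination of two registers.

All choices depend only on the random coins and the earlier test outcomes. We call the computation of these choices *planning*. A statement about $a$ is *certified* if it holds for every vector consistent with the outcomes so far.

A *comparison* of positive registers $s_i,s_j$ is a triple $(i,j,c)$ with $c>0$. It is *settled* once $s_i\le cs_j$ or $s_i\ge cs_j$ is certified.

**Lemma 1 (Many comparisons from few tests).** *Given $p$ positive registers, a weighted finite family of comparisons and an integer $\ell\ge1$, we can use $O(\ell p\log^2 2p)$ tests to leave at most a $2^{-\ell}$ fraction of the weight unsettled in expectation.*

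An *$A$-spanner* of a family of vectors is a subfamily that is a basis of its span, in which every member has coordinates of absolute value at most $A$ (Awerbuch and Kleinberg, 2008).

**Lemma 2 (Spanners under unknown scaling).** *Given at most $8D$ known vectors $v_j\in\mathbb R^D$ and positive registers $s_j$, there is a procedure with $O(D^{1+\eta})$ tests that either returns a 2-spanner of the vectors $v_j/s_j$ or aborts. It aborts with probability at most $1/8$.*

The ratios of the registers may be arbitrarily large. This is why our bounds do not involve the bit length or conditioning of the data.

**Theorem 1.** *Let $\mathcal Q$ be a distribution on a finite set $\mathcal X\subset\mathbb R^D$ and let $\ell\ge1$ be an integer. There is a locator with $\ell$ batches and $O(\ell D^{1+\eta})$ tests such that, for every $a$,*

$$\mathbb E\ \mathcal Q\{x:\ \operatorname{sgn}(x^\top a)\text{ is not certified}\}\le2^{-\ell}.$$

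*If $|\mathcal X|\le E$ and $\ell\le D^{O(1)}$, each step can be planned in time $E$.*

### 3.2 An Index for All Sign Queries

For a linearly independent set $\sigma\subset\mathbb R^D$, let $\operatorname{cone}\sigma$ be the set of its combinations with strictly positive coefficients.

**Theorem 2.** *Let $a_1,\dots,a_N\in\mathbb R^D$ and $0<\delta\le1/2$, with $\log(1/\delta)=O(D^2)$. In expected time $O(D^{1+\eta}N\log(1/\delta))+E$ we can construct:*

1. *a spanning set $\mathcal X\subset\mathbb R^D$ of size $(D/\delta)^{O(D)}$, and a family of linearly independent subsets of $\mathcal X$, called frames, whose cones cover $\mathbb R^D\setminus\{0\}$;*
2. *a partition of the $a_i$ into at most $E$ groups;*
3. *for each frame $\sigma$, a set of conflicting groups of total size at most $\delta N$, and a label for every other group. The label equals $\operatorname{sgn}(a_i^\top z)$ for all members $a_i$ and all $z\in\operatorname{cone}\sigma$.*

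For a function (2), we also store in each group the sum of $a_ia_i^\top$ over its members in $I$ and the sum of $a_i$ over its members in $J$. By Fact 1 this fits within the same time bound.

Let $\Phi_\sigma$ be obtained by absorbing the groups labelled $+$ and dropping those labelled $-$. It again has the form (2), and

$$\Phi_\sigma=\Phi\quad\text{in a neighbourhood of every point of }\operatorname{cone}\sigma. \tag{3}$$

For moderate accuracy we run the ellipsoid method and answer its queries from the index. It makes a number of queries logarithmic in $1/\epsilon$, and the cost of the index is logarithmic in that number. For higher accuracy we solve exactly, by recursing on the smaller functions $\Phi_\sigma$.

### 3.3 Exact Projection in Linear Time

The dual iteration of Zhang et al. (2018) projects onto

$$\Gamma_k=\Big\{(\alpha,\beta)\in\mathbb R_+^m\times\mathbb R_+^n:\ \sum_i\alpha_i=\sum_j\beta_j,\quad \beta_j\le\frac1k\sum_i\alpha_i\ \ \forall j\Big\}.$$

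The worst-case bound for their bisection contains the logarithm of the ratio of the input range to the error tolerance. For $k=1$, Li et al. (2014) give an exact algorithm with expected linear time. Related top-$k$ projections are computed after sorting by Lapin et al. (2015) and Roth and Cui (2023), and without sorting by Pan and Yan (2025). A nested form of the classical median search removes the logarithm for every $k$.

**Theorem 3.** *The Euclidean projection onto $\Gamma_k$ can be computed exactly by a deterministic algorithm with $O(m+n)$ operations in the worst case.*

## 4 Theoretical Guarantees

**Theorem 4 (Main result).** *Fix $\eta>0$. For all $1\le k\le n$, $R>0$ and $0\le\epsilon\le1$, a randomized algorithm always returns $w$ with $F(w)\le F^*+\epsilon$. Its expected number of operations is*

$$O(d^{1+\eta}N\Lambda)+2^{d^{O(1)}},\qquad \Lambda=\min\Big\{d,\ \log\log\frac{4(1+1/R)}{\epsilon}\Big\},$$

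*where $\Lambda=d$ for $\epsilon=0$.*

For $m=k=1$, problem (1) amounts to finding a maximum-margin direction for the vectors $x_1^+-x_j^-$. In this case the factor $\Lambda$ can be removed.

**Corollary 1.** *Minimizing $\|w\|^2$, or a linear function over a given box, subject to $N$ linear inequalities in $\mathbb R^d$ takes expected time $O(d^{1+\eta}N)+2^{d^{O(1)}}$.*

Table 1 lists the leading terms for large $N$.

| Method | Problem | Output | Leading term |
|---|---|---|---|
| Zhang et al. | τ-FPL | approximate | $dN/\sqrt\epsilon$ |
| Interior point | linear programs, risk minimization | approximate | $dN\,\mathrm{polylog}(N/\epsilon)$ |
| **Theorem 4** | τ-FPL | approximate | $d^{1+\eta}N\log\log(1/\epsilon)$ |
| Multidimensional search | separable and top-$k$ sums | exact | $c_dN$, with $c_d$ exponential |
| **Theorem 4** | τ-FPL | exact | $d^{2+\eta}N$ |
| Clarkson | linear programs, hard margin | exact | $d^2N$ |
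| **Corollary 1** | linear programs, hard margin | exact | $d^{1+\eta}N$ |

*Table 1: Arithmetic complexity, omitting the dependence on $R$ and additive terms independent of $N$.*

## 5 Proofs and Technical Details

We use one observation twice. Every finite family in $\mathbb R^r$ has a 1-spanner: take a basis of maximum volume and apply Cramer's rule. Consequently:

> (S) At most $r$ members of the family fail to be a combination of at most $r$ other members with coefficients in $[-1,1]$.

### 5.1 Proof of Lemma 1

It suffices to halve the expected unsettled weight with $O(p\log^22p)$ tests, and to repeat on the unsettled comparisons.

Normalize the total weight to 1. Replace each comparison by the two inequalities $s_i\le cs_j$ and $s_j\le c^{-1}s_i$, each with the weight of the comparison. At least one of them is true. Put $q=4\lceil\log2p\rceil$.

Split the registers into two halves. Sort the inequalities $s_i\le cs_j$ into classes according to $i$ and the half containing $j$. From each class, draw $q$ members independently by weight. With $O(q)$ tests, find the true draw $s_i\le c_0s_{j_0}$ with the smallest right side. If no draw is true, discard the class. Otherwise replace each member $s_i\le cs_j$ by

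$$s_{j_0}\le(c/c_0)\,s_j .$$

Given the tests, the new inequality implies the old one. It involves only one half of the registers, so we recurse on both halves, keeping $q$ fixed. A true inequality that involves a single positive register is certified automatically. There are $\lceil\log p\rceil$ levels, each with $O(pq)$ tests.

Call a true inequality *lost* if it is discarded or replaced by a false one. This requires its right side to be strictly smaller than that of every true draw. Among $q+1$ independent members of a class, at most one is true and has this property relative to the others. By symmetry, the expected weight lost at each level is at most $2/(q+1)$. The expected total is at most $1/2$. Every true inequality that is never lost is certified. ∎

### 5.2 Proof of Lemma 2

Fix an integer $h>1/\eta$ and put $K=\lceil D^{1/h}\rceil$. Pad the vectors with zeros to dimension $K^h=O(D)$. By induction on $e\le h$, we handle at most $8r$ vectors in dimension $r=K^e$. Write $y_j=v_j/s_j$.

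If $v_j=\sum_{b\in B}c_{jb}v_b$, the coordinates of $y_j$ in $(y_b)_{b\in B}$ are

$$\gamma_{jb}=c_{jb}s_b/s_j .$$

The $c_{jb}$ are known. Comparing a nonzero $|\gamma_{jb}|$ with a constant is thus a comparison in the sense of Lemma 1. Each use of that lemma below involves $D^{O(1)}$ equally weighted comparisons. We take $\ell=O(\log D)$ and abort if any comparison remains unsettled.

For $r=1$, find the largest $|y_j|$ directly; if all are zero, return the empty set. For $r=Kr'$, proceed in three steps.

**Step 1: at most $8r$ vectors in dimension $r'$.** We sample and filter, in the manner of Clarkson (1995) and Karger et al. (1995). Start with $B=\emptyset$ and with $U$ equal to the whole family. Repeat the following at most $L=O(\log D)$ times, stopping when $U$ is empty.

- Draw $2r'$ members of $U$ independently and uniformly.
- Replace $B$ by a recursively computed 2-spanner of $B$ and the draws. This call has at most $3r'$ vectors.
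- For the members of $U$ in the span of $B$, compare all $|\gamma_{jb}|$ with $3r'$. Remove from $U$ those whose coordinates are all certified to be at most $3r'$ in absolute value.

By (S) and symmetry, with probability at least $1/2$ a uniform member of $U$ is a combination of at most $r'$ draws with coefficients in $[-1,1]$. Its coordinates in $B$ are then at most $2r'$ in absolute value, so it is removed unless we abort. The expected size of $U$ therefore halves in each round. We abort if $U$ is nonempty at the end.

Each change of $B$ multiplies a bound on coordinates by at most $2r'$. Hence the final $B$ is an $A_0$-spanner, with $A_0=3r'(2r')^L$.

**Step 2: a crude spanner in dimension $r$.** We perform block Gaussian elimination. Divide the coordinates into $K$ blocks of size $r'$. For $g=1,\dots,K$, apply Step 1 to block $g$ of the current residual vectors, obtaining $B_g$. Subtract from each residual the combination of the residuals in $B_g$ that cancels this block. The subtraction can be carried out on the known vectors $v_j$.

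The residuals of the chosen $y_b$, each taken at the time it is chosen, are linearly independent. Every $y_j$ is a combination of them with coefficients bounded by $A_0$. For the chosen $y_b$ themselves, the coefficient matrix is unit triangular, so its inverse has entries bounded by $(1+A_0)^r$. Thus $B=\bigcup_gB_g$ is an $A$-spanner, where

$$A=rA_0(1+A_0)^r,\qquad\log A=D^{O(1)}.$$

**Step 3: improving $A$ to 2.** Let $c$ and $\gamma$ be the coordinate matrices with respect to $B$, and put $\rho=1+1/(2r)$. Compare each nonzero $|\gamma_{jb}|$ with all powers of $\rho$ in $[A^{-r}/(\rho\, r!),A]$. There are $D^{O(1)}$ such powers. Every entry of magnitude at least $A^{-r}/r!$ obtains a certified lower bound within a factor $\rho$.

Let $B'$ be a set of $|B|$ rows, and let $\pi:B'\to B$ be a bijection with all $c_{j\pi(j)}\ne0$. Then

$$|\det\gamma_{B'}|=|\det c_{B'}|\prod_{j\in B'}\frac{|\gamma_{j\pi(j)}|}{|c_{j\pi(j)}|}. \tag{4}$$

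Substitute the certified lower bounds in (4), using 0 where there is none. Choose the pair $(B',\pi)$ with the largest resulting value, and return $B'$.

A set of rows of maximum absolute determinant has $|\det\gamma_{B'}|\ge1$. Some term of its permutation expansion therefore has magnitude at least $1/r!$, and every factor of that term has magnitude at least $A^{-r}/r!$. Its lower bound is accurate within a factor $\rho^r<2$. The returned set thus has at least half the maximum volume. By Cramer's rule it is a 2-spanner.

**Cost.** The number of tests satisfies $t_0=O(1)$ and

$$t_e\le KL\big(t_{e-1}+K^e(\log D)^{O(1)}\big).$$

Hence $t_h=O(K^{h+1}(\log D)^{O(h)})=O(D^{1+\eta})$. There are $O((KL)^h)$ opportunities to abort. Each has probability at most $D^{O(1)}2^{-\ell}$ or $8K^h2^{-L}$. Sufficiently large constants in $L$ and $\ell$ make the total at most $1/8$. ∎

### 5.3 Proof of Theorem 1

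We prove the case $\ell=1$. The general case follows by repeating with $\mathcal Q$ conditioned on the uncertified vectors.

Draw $x_1,\dots,x_{8D}$ independently from $\mathcal Q$. Compute the values $x_j^\top a$ in one batch and test their signs. For those that are nonzero, put $s_j=|x_j^\top a|$ and use Lemma 2 to find a 2-spanner $B$ of the vectors $x_j/s_j$.

For every $x=\sum_{b\in B}c_bx_b\in\mathcal X$ in the span of $B$, write

$$x^\top a=\sum_bu_b,\qquad u_b=c_b\,x_b^\top a .$$

The signs of the $u_b$ are known. Put $G=4D^2$. For all nonzero terms $u_b,u_{b'}$ and all $g=1,\dots,G+1$, form the comparison of $|u_b|$ with $(g/G)|u_{b'}|$, and give it weight $\mathcal Q(x)$. The total weight is $O(D^4)$. By Lemma 1 with $O(\log D)$ repetitions, the vectors $x$ with an unsettled comparison have expected mass at most $1/8$.

Now let $x_0\sim\mathcal Q$ be independent. Call a member of $x_0,\dots,x_{8D}$ *exceptional* in either of two cases:

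- its value at $a$ is zero, and it is outside the span of the other members of value zero;
- its value is nonzero, and it fails the condition in (S) within the family of vectors $x_j/|x_j^\top a|$ of nonzero value.

At most $2D$ members are exceptional, so $x_0$ is exceptional with probability less than $1/4$. With probability at least $1/2$, therefore, $x_0$ is not exceptional, Lemma 2 does not abort, and all comparisons of $x_0$ are settled. We show that its sign is then certified.

This is immediate if $x_0^\top a=0$. Otherwise $x_0/|x_0^\top a|$ has coordinates bounded by $2D$ in the spanner. If $u_{b^*}$ is its term of largest magnitude, it follows that

$$|x_0^\top a|\ge|u_{b^*}|/(2D).$$

Let $a'$ be any vector consistent with the tests, with corresponding terms $u_b'$. These have the same signs as the $u_b$. The settled comparisons force $|u'_b/u'_{b^*}|$ to lie within $1/G$ of $|u_b/u_{b^*}|$. Hence

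$$\left|\frac{x_0^\top a'}{|u'_{b^*}|}-\frac{x_0^\top a}{|u_{b^*}|}\right|\le\frac DG<\frac1{2D},$$

and the two signs agree.

Planning consists of sampling, linear algebra, the enumeration in (4), and deciding whether a sign follows from $D^{O(1)}$ linear sign conditions in $D$ variables. The last can be done by enumerating the faces of an arrangement. All of these take time $E$. ∎

### 5.4 Proof of Theorem 2

**Frames.** Draw $r=\lceil CD^3/\delta^2\rceil$ of the $a_i$ independently, for a large constant $C$, and add the standard basis. For every $D-1$ independent vectors in this collection, put two opposite normal vectors into $\mathcal X$.

A vector *splits* a set if it has both a positive and a negative inner product with members of that set. A *frame* is a nonempty independent subset of $\mathcal X$ that no sampled vector splits.

Every closed cell of the central arrangement of the collection is a pointed cone generated by members of $\mathcal X$. By Carathéodory's theorem, the cones of the frames cover $\mathbb R^D\setminus\{0\}$.

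A set of at most $D$ normals is specified by at most $D^2$ positions in the collection and by orientations. Condition on the draws at those positions. If more than $\delta N/2$ input vectors split the set, it is a frame with probability at most $(1-\delta/2)^{r-D^2}$. There are $(r+D)^{O(D^2)}$ specifications. By a union bound, with probability at least $3/4$ no frame is split by more than $\delta N/2$ input vectors.

**Groups.** Put $\delta'=\delta/(12D)$ and $P=\lceil\log(4|\mathcal X|)/\delta'\rceil$. If $N<P$, use singleton groups and compute all their signs on $\mathcal X$ directly. Otherwise divide the input into $P$ nonempty parts, each of size at most $2N/P$.

Start with $W_1(x)=1$ for $x\in\mathcal X$. On part $p$, run Theorem 1 with $\mathcal Q\propto W_p$ and $\ell=\lceil\log(1/\delta')\rceil$. Use the same fresh coins for all members of the part. Members with identical test outcomes form a group. Let $f_p(x)$ be the fraction of the part whose sign on $x$ is uncertified, and set

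$$W_{p+1}(x)=W_p(x)\,(1+f_p(x)).$$

Theorem 1 gives $\mathbb E\sum_xW_{P+1}(x)\le|\mathcal X|e^{\delta'P}$. We also have $1+f\ge2^f$ on $[0,1]$. By Markov's inequality, with probability at least $3/4$ every $x$ satisfies

$$\sum_pf_p(x)\le\log(4|\mathcal X|)+\delta'P\log e\le3\delta'P .$$

Each $x$ is then uncertified for at most $6\delta'N$ input vectors.

**Labels.** A group conflicts with $\sigma$ if one of its signs on $\sigma$ is uncertified, or if it has both a positive and a negative sign on $\sigma$. Every other group has a constant sign on $\operatorname{cone}\sigma$, which is its label.

With probability at least $1/2$, every frame has conflicts of total size at most $6D\delta'N+\delta N/2=\delta N$. We check this in time $E$ from the group sizes, and restart if it fails.

**Cost.** Once the coins are fixed, the locator of a part is a ternary tree of depth $O(\ell D^{1+\eta})$. All these trees together have at most $E$ nodes, and each node is planned once. Send the members of the part down the tree together. A test costs $O(1)$ per member. By Fact 1, a batch costs $O(D^{1+\eta})$ per member plus $D^{O(1)}$ per node. The $f_p$ are computed from the leaf sizes. The total is $O(\ell D^{1+\eta}N)+E$. ∎

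### 5.5 Proof of Theorem 4: The Case $\Lambda<d$

Let $t^*$ be the $k$-th largest negative score at $w^*$, and let $b^*=T(w^*)$. Then $|t^*|,|b^*|\le\|w^*\|\le\sqrt{2/R}$. Put $\zeta=\epsilon/(3\sqrt{16+R})$ and consider the points with

$$\|w-w^*\|\le\zeta,\qquad t-t^*\in[\zeta,2\zeta],\qquad b-b^*\in[2\zeta,3\zeta].$$

At these points $w^\top x_j^--t\le w^{*\top}x_j^--t^*$, so the last term of $\Phi$ vanishes. Each positive hinge increases by at most $4\zeta$. The triangle inequality gives $\sqrt\Phi\le\sqrt{F^*}+\epsilon/3$, and hence $\Phi\le F^*+\epsilon$.

This set contains a ball of radius $\zeta/2$ and lies within distance $\sqrt{6/R}+4\zeta$ of the origin. Run the ellipsoid method from the larger ball, with subgradient cuts. Each step reduces the volume by a factor $e^{-\Omega(1/D)}$ (Grötschel et al., 1988). Within

$$S=O\Big(D^2\log\frac{4(1+1/R)}\epsilon\Big)$$

steps, it finds a zero subgradient or cuts off a point of the small ball. In either case the best query has value at most $F^*+\epsilon\le2$. Proposition 1 then gives the required $w$.

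Build the index with $\delta=1/(2S)$. To answer a query $z$, find a frame whose cone contains $z$ and evaluate its conflicting groups term by term. Use the stored sums for groups labelled $+$. Omit groups labelled $-$ or $0$; this is valid because 0 is a subgradient of $[\cdot]_+$ at 0. The value and a subgradient are obtained in time $O(D\delta N)+E$.

Since $\log S=O(\Lambda+\log D)=O(D)$, all queries together cost $O(DN)+E$. The index costs $O(D^{1+\eta}N\Lambda)+E$. ∎

### 5.6 Proof of Theorem 4: The Exact Solution

This covers the case $\Lambda=d$.

**Removing degeneracy.** Give each $a_i$ an independent uniform last coordinate $\theta_i\in[0,1]$. Any $D$ of the $a_i$ satisfy a nontrivial linear relation in their first $D-1$ coordinates, and almost surely the $\theta_i$ violate that relation. Therefore:

> (G) No point with nonzero last coordinate is orthogonal to $D$ of the $a_i$.

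We treat $\xi$ as a sufficiently small positive symbol, which is the usual device of symbolic perturbation. A *flat* will mean a nonempty intersection of $\{z_{D-1}=1,\ z_D=\xi\}$ with a linear subspace independent of $\xi$.

For a function (2) and a flat $A$, let $\operatorname{opt}(\Phi,A)$ minimize $(\Phi(z),\|z\|^2)$ lexicographically over $A$. It exists because a nonnegative convex function with finitely many polyhedral quadratic pieces attains its minimum. It is unique by strict convexity of $\|z\|^2$.

In this order, the points better than a given $z$ form a convex set. If $z'$ is better than $z$, so is every point of the segment $(z,z']$. In particular, local optima are global.

**Small instances.** If there are at most $E$ terms, enumerate all sign patterns of the $a_i^\top z$ and of the outer bracket in (2). There are at most $E$ patterns. Each gives a convex quadratic and a set of linear equations. Compute the minimum-norm minimizer of that quadratic on $A$ subject to those equations, when it exists.

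The optimum is the candidate for its own pattern, since its strict inequalities hold in a neighbourhood. Each candidate is affine in $\xi$, so candidates can be compared through polynomials of degree at most two. This takes time $E$.

The same argument shows, for any number of terms, that the optimum is $z^0+\xi z^1$ for all small $\xi>0$. On the initial flat, continuity shows that $z^0$ minimizes the unperturbed $\Phi$. By Proposition 1, its first $d$ coordinates are $w^*$.

**The recursion.** Put $\delta=D^{-CD}$ for a large constant $C$. The procedure $\mathrm{Solve}(\Phi,A)$ uses enumeration if $\Phi$ has at most $D/\delta$ terms. Otherwise it builds the index for $\Phi$ and calls $\mathrm{Search}(A)$ below.

Let $\mathcal H$ consist of the dual basis vectors of all bases contained in $\mathcal X$. Every frame extends to such a basis. Hence the signs of a nonzero point on $\mathcal H$ identify a frame whose cone contains it.

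> **Algorithm 1: $\mathrm{Search}(A)$.** Returns $z^*=\operatorname{opt}(\Phi,A)$ and a frame containing it in its cone.
>
> 1. Simulate the locator of Theorem 1 on the unknown $z^*$, with $\mathcal Q$ uniform on $\mathcal H$ and $\ell=\lceil\log(2|\mathcal H|)\rceil$. Repeat until all signs are certified.
> 2. Do not execute the batches. Each test asks for $\operatorname{sgn}(h^\top z^*)$, for a known $h$. Answer it as follows.
>    - If $h^\top z$ is constant on $A$, answer directly.
>    - Otherwise compute $(z',\sigma')=\mathrm{Search}(A\cap h^\perp)$ and $z''=\mathrm{Solve}(\Phi_{\sigma'},A)$. Answer $\operatorname{sgn}(h^\top z'')$.
> 3. Choose a frame $\sigma$ with $z^*\in\operatorname{cone}\sigma$. Return $\mathrm{Solve}(\Phi_\sigma,A)$ and $\sigma$.

**Correctness.** By (3), $z^*$ is a local optimum of $\Phi_\sigma$ on $A$, and hence its global optimum. This justifies step 3.

In step 2, the points of $A$ better than $z'$ form a convex set that misses $h^\perp$. If this set is empty, then $z^*=z'$. Otherwise it lies strictly on one side of $h^\perp$, contains $z^*$, and has points arbitrarily close to $z'$. So the sign of $h^\top z^*$ is determined by the restriction of $\Phi$ to any neighbourhood of $z'$.

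By (3), $\Phi_{\sigma'}$ agrees with $\Phi$ near $z'$. In particular, $z'$ is also its optimum on $A\cap h^\perp$, and the same reasoning applies to it. Thus $z''$ gives the correct sign.

**Cost.** The locator has finitely many possible tests, so a sufficiently small real $\xi$ realizes all the symbolic answers. Theorem 1 therefore applies, and each attempt in step 1 succeeds with probability at least $1/2$.

We have $\log|\mathcal H|=O(D^2\log(D/\delta))$. The expected number of tests in one call of Search is thus at most some $q=O(CD^6)$. Let $n_j$ bound the expected number of calls to Solve made by the whole search on a flat of dimension $j$. Then $n_0=1$ and $n_j\le1+q(n_{j-1}+1)$. So there are at most $Q=(3q)^D$ such calls in expectation. Choose $C$ large enough that

$$Q\sqrt{2\delta}\le1/2 .$$

By (G), the groups labelled 0 for any frame that we use contain fewer than $D$ vectors in total. Each reduced function therefore has at most $\delta N+D\le2\delta N$ terms. It inherits (G) and is assembled in time $O(D\delta N)+E$.

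The worst expected running time $\mathcal T(N)$ on at most $N$ terms consequently satisfies

$$\mathcal T(N)\le Q\,\mathcal T(2\delta N)+O(D^{2+\eta}N)+E,$$

with $\mathcal T(N)\le E$ for $N\le D/\delta$. Both $2\delta Q$ and $\sqrt{2\delta}\,Q$ are at most $1/2$. Induction gives $\mathcal T(N)=O(D^{2+\eta}N+E\sqrt N)$. Finally, $E\sqrt N\le N+E^2$. ∎

### 5.7 Proof of Corollary 1

With lexicographic tie-breaking, both problems are LP-type problems of combinatorial dimension at most $d+1$. We use Clarkson's (1995) algorithm in the form given by Gärtner and Welzl (1996). It makes an expected $O(d)$ rounds. Each round solves a subproblem with $p=O(d\sqrt N)$ constraints, in expected time $O(d^2p)+E\log p$, and lists the input constraints violated by the solution.

Write the constraints in homogeneous coordinates, with $D=d+1$, and build the index with $\delta=1/D$. Each list of violated constraints can then be produced in time $O(N)+E$. The rounds cost $O(dN+E\sqrt N)$ in total, which is $O(dN)+E$ after enlarging $E$. Adding the cost of the index proves the claim. ∎

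### 5.8 Proof of Theorem 3

Let $(\alpha^0,\beta^0)$ be the input. By the KKT conditions (Zhang et al., 2018, Theorem 3), it suffices to find $C\ge0$, $\lambda$ and $\mu$ with

$$C=\sum_i[\alpha_i^0-\lambda]_+=\sum_j\min\{[\beta_j^0-\mu]_+,C/k\},\qquad k\lambda+k\mu+\sum_j[\beta_j^0-\mu-C/k]_+=0. \tag{5}$$

The summands of the first two sums are then the coordinates of the projection.

We use linear-time selection. We also use the median search of Brucker (1984): a root of a monotone function, given on an interval as an affine term plus $p$ hinge terms, can be found in time $O(p+1)$.

Let $H$ index the $k$ largest entries of $\beta^0$, with ties broken arbitrarily, and let $B=\sum_{j\in H}\beta^0_j$. Define

$$U(\lambda)=\sum_i[\alpha_i^0-\lambda]_+,\qquad V(\mu)=\sum_{j\notin H}[\beta_j^0-\mu]_+,\qquad W(\nu)=\sum_{j\in H}[\nu-\beta_j^0]_+ .$$

Write $\beta^0_{[j]}$ for the $j$-th largest entry. Put $C_0=k(\beta^0_{[k]}-\beta^0_{[k+1]})$, with $C_0=\infty$ if $k=n$. Compute the root $\bar\lambda$ of the strictly increasing function $k\lambda+B-U(\lambda)$.

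**Case 1: $U(\bar\lambda)\le C_0$.** Then $\lambda=\bar\lambda$, $C=U(\bar\lambda)$ and $\mu=\beta^0_{[k]}-C/k$ satisfy (5).

**Case 2: $U(\bar\lambda)>C_0$.** For $S>0$, define

$$\mu=V^{-1}(S),\qquad\nu=W^{-1}(S),\qquad C=k(\nu-\mu),\qquad\lambda=U^{-1}(C).$$

These are continuous in $S$. The functions $\nu$ and $C$ strictly increase, while $\mu$ and $\lambda$ strictly decrease. Since $\mu<\beta^0_{[k+1]}\le\beta^0_{[k]}<\nu$, the second sum in (5) equals $C-W(\nu)+V(\mu)=C$. The last equation of (5) becomes $\psi(S)=0$, where

$$\psi(S)=k\lambda+k\mu+\sum_{j\in H}[\beta_j^0-\nu]_+=k\lambda+B-C+S .$$

The first expression shows that $\psi$ strictly decreases to $-\infty$. As $S\downarrow0$, $\lambda$ tends to a point $\lambda_0$ with $U(\lambda_0)=C_0$. Thus $\lambda_0>\bar\lambda$, and $\psi(0^+)=k\lambda_0+B-U(\lambda_0)>0$. So $\psi$ has a unique root.

Maintain an open interval of $S$ containing the root, together with its images under $\lambda$, $\mu$ and $\nu$. Call a breakpoint of $U$, $V$ or $W$ *live* if it lies in the corresponding image. Collect all other terms into three affine functions.

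Suppose $p$ breakpoints are live. Take the median of the longest of the three lists. We can find the corresponding $(S,\lambda,\mu,\nu)$ in time $O(p)$, as follows.

- If the median is a value of $\mu$ or $\nu$, evaluate $S$ and perform the two remaining inversions.
- If it is a value of $\lambda$, evaluate $C$ and solve $W(\mu+C/k)=V(\mu)$. Restrict both arguments to their current intervals, where the difference of the two sides is strictly increasing.

If $\psi(S)=0$, stop. Otherwise its sign shrinks the interval and eliminates at least $p/6$ live breakpoints. The costs form a geometric series with sum $O(m+n)$. When no breakpoint is live, $\psi$ is affine on the interval and its root is explicit. ∎

## 6 Conclusion

For large samples, the cost per instance of tolerance-constrained ranking is almost linear in the dimension and only doubly logarithmic in the accuracy. It never exceeds $O(d^{2+\eta})$, even for the exact solution. The projection used by the original algorithm can also be computed exactly in linear time.

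Two questions remain open. The first is whether the exact minimizer can be found with $O(d^{1+\eta})$ operations per instance for general $m$ and $k$, as it can for $m=k=1$. The second is whether the doubly logarithmic dependence on the accuracy is possible with an additive term polynomial in $d$ and $\log(1/\epsilon)$.
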